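# Tip Automata for Fast Learning of Finite-State Opponents with Minimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an agent that must learn to best-reply to an unknown automaton with $n$ states, in a single run with no resets and no teacher. If there are $c$ possible replies, about $n\log c$ bits of memory are known to be necessary and sufficient in the long run. The known learners that succeed quickly use more memory. We show that minimal memory and fast learning can be had together. Our learner keeps $(1+o(1))\,n\log c$ bits between rounds, runs in polynomial time per round, and makes $O(n^2\log^2 n)$ mistakes in expectation over the whole infinite play. Hence the memory threshold of Neyman and Spencer already holds in games of nearly quadratic length. The guarantee persists when the opponent may jump to an arbitrary state after each mistake. For such opponents, we show that $\Omega(n^2/\log n)$ mistakes are unavoidable even with unlimited memory.

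## 1 Introduction

Repeated play against a finite automaton is a basic model of learning in a reactive environment. The agent does not see the state of the automaton, cannot reset it, and moves it with every action. Its goal is *effective prediction*: playing a best reply in almost every round. Two resources matter for this goal, the memory of the agent and the number of rounds.

Each resource has been studied with the other one unlimited. When the play is infinite, an agent with subexponentially many states cannot beat the value of the stage game against a suitable random automaton [Ben-Porath, 1993], and exponentially many states suffice for effective prediction [Neyman, 1997]. The threshold is $\min(|I|,|J|)^n$ on the exponential scale, where $I$ and $J$ are the action sets [Neyman and Spencer, 2010]. When memory is unlimited, any horizon much longer than $n\log n$ suffices [Neyman and Okada, 1999].

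These results leave open whether an agent at the memory threshold can learn in a reasonable time. The natural way to use so little memory is to try candidate cycles of play one after another, which takes exponentially long. Keeping a model of the opponent takes order $n\log n$ bits. To the best of our knowledge, no learner was known to combine $O(n)$ bits with polynomially many mistakes. In other problems such a combination is impossible: learning a parity on $n$ bits needs either quadratic memory or exponentially many samples [Raz, 2016].

We propose a learner that has both properties. For every $\epsilon>0$, it uses $(1+\epsilon)\,n\log c$ bits and makes $O(n^2\log n)$ expected mistakes, where $c\le\min(|I|,|J|)$ is the number of replies it needs. It records only words that are known to win from some state. The words with no known extension form a small automaton, which we call the *tip automaton*. Following this automaton from a suitable node either wins forever or increases a bounded potential. The record itself is too large to keep, and the main step is to show that it can be shortened, without decreasing the potential, until it costs about one letter per node.

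Polynomial-time play against automata in matching pennies is due to [Fortnow and Whang, 1994], building on the reset-free inference of [Rivest and Schapire, 1993]. Other classes of bounded opponents are treated in [Freund et al., 1995]. The halving algorithm, cf. [Littlestone, 1988], makes $O(n\log n)$ mistakes, but it maintains the set of all consistent automata. [Isberner et al., 2014] gives a space-efficient learner that relies on resets and a teacher, and that stores a full transition table. [Peretz, 2013] bounds time and space together for finding the cycle length of a periodic stream. There the source does not react to the learner.

We use several known ideas. Identifying states with the leaves of a tree of observed differences is standard in automata learning [Angluin, 1987; Kearns and Vazirani, 1994]. Our rule for descending that tree is the heavy-child rule of [Sleator and Tarjan, 1983], and our code lists a forest in breadth-first order as in [Jacobson, 1989]. Our anchors are a variant of the content-based sampling of text positions in [Schleimer et al., 2003; Kempa and Kociumaka, 2019].

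The appendix contains the full proofs.

## 2 Preliminaries

Logarithms are in base two. We fix an alphabet $\Sigma$ of size $c\ge2$, and hidden constants may depend on $c$. Positions in a word $w$ start at $0$. We write $w[i{:}j]$ for the letters in positions $i,\dots,j-1$, we write $w[i{:}]$ for the suffix from position $i$, and we let $w^-=w[1{:}]$. A *factor* is a contiguous subword. A finite or infinite word has *period* $d$ if $w[t]=w[t+d]$ whenever both letters exist.

**Repeated Games.** A finite zero-sum game has action sets $I$ and $J$, and a payoff $\phi:I\times J\to\mathbb R$ to Player 1. An *automaton* for Player 1 has a finite set $Q$ of states, an initial state, an output function $f:Q\to I$, and a transition function $\delta:Q\times J\to Q$. Automata for Player 2 are symmetric. Consider $T$ rounds of play, where the players choose distributions over automata with at most $n$ and $m$ states, respectively. We write $V_T(n,m)$ for the value of the expected average payoff. Player 1 can guarantee the *clairvoyant value* $S=\max_i\min_j\phi(i,j)$ with one state. Player 2 concedes at most $S$ in every round where it plays a best reply.

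**Learners.** A *learner with $b$ bits* has at most $2^b$ memory values. In each round it draws fresh coins, plays a letter, is shown the correct letter, and updates its memory. A *mistake* is a round where the two letters differ. As usual for automata and for memory-bounded learning, we count the memory carried from one round to the next. Scratch space within a round is not counted.

## 3 Winning Words

Our learner relies only on how the opponent moves after a correct play.

**Definition 1.** An *$n$-state opponent* has a set $Q$ of at most $n$ states, an initial state, a labelling $\ell:Q\to\Sigma$, and a map $g:Q\to Q$. In state $q$ the correct letter is $\ell(q)$. If the learner plays it, the next state is $g(q)$. Otherwise, the next state is chosen by an arbitrary rule, which may be randomised and may depend on the whole past, including the learner's past coins.

The *winning word* of a state $q$ is
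$$\gamma_q=\ell(q)\,\ell(g(q))\,\ell(g^2(q))\cdots.$$
A learner that plays $\gamma_q$ from $q$ never makes another mistake. There are at most $n$ winning words, and every suffix of a winning word is a winning word.

### 3.1 Related Classes of Opponents

Definition 1 covers the following classes.

**Periodic Sequences.** Here $g$ is a cycle, and the opponent follows it after mistakes as well. We use this class for the lower bound on memory.

**Finite Automata.** Fix a best-reply function $\rho:I\to J$, and let $\Sigma=\rho(I)$. An automaton for Player 1 is an opponent with $\ell(q)=\rho(f(q))$ and $g(q)=\delta(q,\ell(q))$. Player 2 observes $f(q)$, and hence $\ell(q)$. The case $|\Sigma|=1$ is trivial, and we exclude it.

**Randomly Restarting Opponents.** Here each mistake sends the opponent to a uniformly random state. We use this class for the lower bound on mistakes.

## 4 Our Approach to Learning with Minimal Memory

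The learner has three modules. The first one turns past observations into guesses. The second one compresses the observations, at a cost that depends on how many separate words they consist of. The third one keeps that number small. Throughout the section we fix an $n$-state opponent.

### 4.1 First Module: Tip Automata

**Definition 2.** A *record* is a finite set $K$ of words that contains the empty word and is closed under taking factors. It is *sound* if each of its words is a prefix of a winning word. A non-empty word of $K$ is a *tip* if it is not a proper prefix of a word of $K$, and it is a *generator* if it is not a proper factor of a word of $K$.

Every generator is a tip, and no tip is a prefix of another tip. Let $N(K)$ be the number of tips. We write $K+z$ for $K$ together with all factors of $z$. This operation preserves soundness when $z$ is a prefix of a winning word.

The *weight* $\mathrm{wt}(y)$ of a word $y$ is the number of tips having $y$ as a prefix. The *ambiguity* of a tip $v$ is $\mathrm{amb}(v)=\mathrm{wt}(v^-)\ge1$.

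The *tip automaton* has one node for each tip, labelled by the first letter of the tip. The successor $\mathrm{next}(v)$ is found by a descent. Start from $y=v^-$ and, while $y$ is not a tip, append a letter $a$ that maximises $\mathrm{wt}(ya)$, breaking ties in a fixed order. Let $P(v)$ be the infinite word formed by the labels of $v,\mathrm{next}(v),\mathrm{next}^2(v),\dots$

For instance, the record with generators $00101$ and $110$ has the four tips $00101$, $0101$, $101$, and $110$. Its transitions are $00101\to0101\to101\to0101$ and $110\to101$. Thus $P(110)=1(10)^\omega$.

**Lemma 1.** *Let $K$ be a sound record.*

1. *$N(K)\le n$.*
2. *Every tip $v$ is a prefix of $P(v)$.*
3. *For every word $w$, at most $c$ tips $v$ have $v^-$ as a prefix of $w$. Hence $\sum_v\mathrm{amb}(v)\le cN(K)$.*

We measure progress by the potential
$$\Psi(K)=\sum_{v\text{ tip}}\big(A-\log\mathrm{amb}(v)\big),\qquad A=c+1+\log n.$$
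For sound records, $0\le\Psi(K)\le An$.

**Lemma 2.** *If $K\subseteq K^+$ are sound records, then $\Psi(K^+)\ge\Psi(K)+N(K^+)-N(K)$.*

**Lemma 3.** *Let $K$ be a sound record with at least one tip, and let $\gamma$ be a winning word. There is a tip $v$ such that either $P(v)=\gamma$, or the shortest prefix $z$ of $\gamma$ that is not a prefix of $P(v)$ satisfies $\Psi(K+z)\ge\Psi(K)+1$.*

*Proof sketch.* Take the tip $v$ for which $P(v)$ agrees longest with $\gamma$. If the first disagreement creates a new tip, Lemma 2 applies. Otherwise, it shows that some descent took the wrong branch. That branch was the heaviest one, so an ambiguity is at least halved. ∎

### 4.2 Second Module: Compression

A record is determined by its tip automaton and by the starting node and length of each generator. Written directly, this takes order $\log n$ bits per generator, which is too much for us. The next lemma avoids storing both pointers and generator lengths.

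**Lemma 4.** *There are procedures* Encode *and* Decode *with the following property. Let $K$ be a sound record with $N$ tips and $r\ge1$ generators, and let $K'=\mathrm{Decode}(\mathrm{Encode}(K))$.*

1. *The code has at most $N\log c+6r\log(4cN/r)+O(\log n)$ bits.*
2. *$K'$ is a record, and each of its generators is a prefix of a generator of $K$.*
3. *$\Psi(K')\ge\Psi(K)$.*

*Both procedures run in time polynomial in the total length of the generators of $K$.*

*Proof sketch.* The tip automaton splits into $r$ paths. For a suitable order of the paths, the targets of their last transitions form two sorted lists, which are cheap to store. We also store the ambiguity at the end of each path. The decoder keeps just enough of each generator to tell the tips apart and to attain the stored ambiguities. ∎

### 4.3 Third Module: Anchors

To have few generators, we record only words that start at a small set of states. The learner must recognise these states from the letters it sees.

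Let $L\ge16$ be a power of $4$ with $2c^L\le n$. A period is *short* if it is in $\{1,\dots,L\}$. If an infinite word has no short period, its *head* is its shortest prefix with no short period. The learner draws a pairwise independent hash function $h$ from heads to $\{0,\dots,\sqrt L-1\}$.

A state $q$ is *simple* if $\gamma_q[L-1{:}]$ has a short period. For every other state $q$ we define the following.

- Its *certificate* is $\gamma_q[0{:}L-1]$ followed by the head of $\gamma_q[L-1{:}]$.
- Its *offset* $o(q)$ is the least $i<L$ such that the head of $\gamma_q[i{:}]$ hashes to $0$. It is $0$ if there is no such $i$.
- The state $g^{o(q)}(q)$ is an *anchor*.

A prefix $z$ of $\gamma_q$ extends the certificate exactly when $z[L-1{:}]$ has no short period.

**Lemma 5.** *The function $h$ can be specified by $O(\log n)$ bits. The offset of a state is computable in polynomial time from $h$ and its certificate. With probability at least $1/2$, there are at most $R=4n/\sqrt L$ anchors.*

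*Proof sketch.* Two equal heads at distance less than $L$ would have a short period. Hence the $L$ heads considered for a state are distinct, and one of them is likely to hash to $0$. At the same time, few states have a head that hashes to $0$. ∎

### 4.4 Overall Approach

A *guess* for a record $K$ is an infinite word $x\,y^\omega$ or $x\,P(v)$, where $|x|<L$, $1\le|y|\le L$, and $v$ is a tip. The list of these descriptions has at most $c^L(2c^L+n)\le B$ entries, where $B=2c^Ln$. Let $M=\lceil 2B(An+1)\rceil$.

**Algorithm 1:** TipLearner

```
1  loop
2      draw h;  code ← a fixed code for the record with no tips
3      repeat M times
4          K ← Decode(code)
5          draw a guess uniformly from the list of guesses for K
6          play the guess until the first mistake
7          z ← the correct letters of these rounds, including the last one
8          if z[L−1:] has no short period then
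9              K⁺ ← K + z[o:], where o is the offset computed from z
10             if K⁺ has at most R generators then code ← Encode(K⁺)
```

We call an iteration of the outer loop an *epoch*, and an iteration of the inner loop a *trial*. Line 2 starts an epoch with a fresh hash function and no knowledge. Lines 4–6 choose and play a guess. If the guess is the current winning word, the trial never ends. Otherwise, Line 7 obtains a prefix of that word. The prefix need not be stored, since it is determined by the guess, the length of the trial, and the last letter shown. Lines 8–9 add the part of the prefix that starts at an anchor. Line 10 compresses the result if it fits.

**Theorem 1.** *Algorithm 1 is a learner with $n\log c+O(n\log L/\sqrt L)$ bits that runs in time polynomial in $n$ per round. Against every $n$-state opponent, its expected total number of mistakes is at most $4M=O(c^Ln^2\log n)$. The expected round of its last mistake is at most $12nM$.*

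*Proof sketch.* Generators start at distinct anchors. So, if there are at most $R$ anchors, the test in Line 10 always passes and the potential never decreases. In every trial, some guess either wins forever or increases the potential by one. It is drawn with probability at least $1/B$. Therefore each epoch reaches an endless trial with probability at least $1/4$. ∎

A large constant $L$ gives $(1+\epsilon)\,n\log c$ bits and $O(n^2\log n)$ mistakes, for any fixed $\epsilon>0$ and all large $n$. The largest admissible $L$ with $c^L\le\log n$ gives $(1+o(1))\,n\log c$ bits and $O(n^2\log^2n)$ mistakes.

The learner's coins can be fixed in advance, which gives the following result for repeated games.

**Theorem 2.** *Fix $\epsilon>0$ and a finite zero-sum game having a best-reply function with $c$ values. Let $m_n\ge c^{(1+\epsilon)n}$.*

1. *If $T_n/(n^2\log n)\to\infty$, then $V_{T_n}(n,m_n)\to S$.*
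2. *For all large $n$, a single deterministic automaton with at most $m_n$ states plays a best reply in all but $O(n^3\log^2n)$ rounds against every $n$-state automaton.*

## 5 Lower Bounds

The memory in Theorem 1 is optimal up to its lower-order term. This is known from [Neyman and Spencer, 2010]. We include the counting argument in a form that covers learners with fresh coins.

**Theorem 3.** *For every $\epsilon\in(0,1)$ there is $\eta>0$ such that the following holds for all large $n$ and all $T\ge n$. Every learner with at most $(1-\epsilon)\,n\log c$ bits makes at least $\eta T$ expected mistakes in $T$ rounds against some sequence of period $n$.*

Thus the memory threshold for effective prediction is $n\log c$ bits at every horizon that grows faster than $n^2\log n$.

For the opponents of Definition 1, the number of mistakes is also optimal up to logarithmic factors, regardless of memory.

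**Theorem 4.** *Every learner, even with unlimited memory, makes $\Omega(n^2/\log n)$ expected mistakes against some randomly restarting opponent with at most $n$ states.*

*Proof sketch.* Let the labels form a random de Bruijn cycle. After a restart, the first letters are exactly uniform. The learner gets past them with probability $O(1/n)$, and only then learns anything about the cycle. Each such event gives $O(\log n)$ bits, and $\Omega(n)$ bits are needed. ∎

## 6 Conclusion and Future Work

We showed that the least memory sufficient for effective prediction of a finite automaton is also sufficient for fast prediction. Against opponents that move arbitrarily after mistakes, one learner is optimal in memory to first order, and optimal in mistakes up to logarithmic factors.

Two questions remain. First, Theorem 4 uses random restarts, so it does not apply to deterministic automata. We do not know whether a learner with minimal memory can approach their $O(n\log n)$ mistake bound. Second, our learner commits to one best-reply function. In games with several best replies to the same action, choosing among them may save memory, and we do not know whether such savings are compatible with polynomial time.

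## A Proofs

### Proof of Lemma 1

(1) Each tip is a prefix of a winning word. Two distinct tips are not prefixes of the same word, and there are at most $n$ winning words.

(2) By construction, $v^-$ is a prefix of $\mathrm{next}(v)$. By induction, $v[t{:}]$ is a prefix of $\mathrm{next}^t(v)$. Hence the label of $\mathrm{next}^t(v)$ is $v[t]$ for every $t<|v|$.

(3) If $v$ starts with $a$ and $v^-$ is a prefix of $w$, then $v$ is a prefix of $aw$. For each letter $a$, at most one tip is a prefix of $aw$. Summing this bound over all tips $w$ gives $\sum_v\mathrm{amb}(v)\le cN(K)$. ∎

### Proof of Lemma 2

Add the words of $K^+\setminus K$ one at a time, in order of length. Every intermediate set is a sound record. When $w=ya$ is added, both $y$ and $w^-$ are already present, and $w$ becomes a tip. There are two kinds of step.

*Extension: $y$ was a tip.* Then $w$ replaces $y$. The weights of all words already present are unchanged. Since $y^-$ is a prefix of $w^-$, the ambiguity of $w$ is at most the former ambiguity of $y$. So $N$ is unchanged and $\Psi$ does not decrease.

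*Branching: $y$ was not a tip.* Then all tips remain tips, and $N$ increases by one. The weights of the prefixes of $w$ increase by one, and no other weight changes. By Lemma 1(3), the ambiguity changes for at most $c$ old tips, and each of their terms in $\Psi$ decreases by at most $\log2=1$. By Lemma 1(1), the term of $w$ is at least $A-\log n=c+1$. So $\Psi$ increases by at least one. ∎

### Proof of Lemma 3

Choose a tip $v$ that maximises the length $x$ of the common prefix of $P(v)$ and $\gamma$. Assume $x<\infty$. Then $z=\gamma[0{:}x+1]$. Let $K^+=K+z$. If $N(K^+)>N(K)$, we conclude by Lemma 2.

Otherwise, all steps in the proof of Lemma 2 are extensions. Hence:

- (a) every word of $K^+\setminus K$ has a tip of $K$ as a proper prefix;
- (b) every word of $K$ has the same weight in $K$ and in $K^+$;
- (c) every tip $u$ of $K$ is a prefix of exactly one tip $u^+$ of $K^+$, and the ambiguity of $u^+$ is at most that of $u$.

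It suffices to find a tip whose ambiguity is at least halved.

We have $z\notin K$, since otherwise a tip extending $z$ would contradict the choice of $v$, by Lemma 1(2). By (a), some tip of $K$ is a prefix of $z[0{:}x]=P(v)[0{:}x]$. The only tip that is a prefix of $P(v)$ is $v$. Thus $1\le|v|\le x$.

Write $v_t=\mathrm{next}^t(v)$, and let $t$ be least such that $t+|v_t|>x$. Then $1\le t\le x$. Define
$$y=z[t{:}x],\qquad a=z[x],\qquad a'=P(v)[x],\qquad u=v_{t-1}.$$
Here $a\ne a'$. By Lemma 1(2) and the choice of $t$, the word $ya'$ is a prefix of $v_t$, and $u$ is a prefix of $z[t-1{:}x]$. In particular, $u^-$ is a prefix of $y$.

The word $ya$ is in $K^+$. Its proper prefixes are proper prefixes of $v_t$, so they are not tips of $K$. By (a), $ya\in K$.

The descent from $u^-$ to $\mathrm{next}(u)=v_t$ passes through $y$ and selects $a'$. Hence $\mathrm{wt}(ya)\le\mathrm{wt}(ya')$, and therefore
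$$\mathrm{wt}(ya)\le\tfrac12\,\mathrm{wt}(y)\le\tfrac12\,\mathrm{wt}(u^-)=\tfrac12\,\mathrm{amb}(u).$$

Finally, $z[t-1{:}]$ is in $K^+$ and extends $u$, so it is a prefix of $u^+$ by (c). Thus $ya$ is a prefix of $(u^+)^-$. By (b), the ambiguity of $u^+$ is at most $\mathrm{wt}(ya)\le\mathrm{amb}(u)/2$. ∎

### Proof of Lemma 4

**Chains.** Every tip is a factor of a generator, and it is a suffix of that generator because it has no extension. Take the generators $w_1,\dots,w_r$ in any order. Let the *chain* $C_i$ consist of the tips that are suffixes of $w_i$ and of no earlier generator. The chains partition the tips, and $w_i\in C_i$.

If $s\in C_i$, then every longer suffix $s'$ of $w_i$ is in $C_i$. Indeed, an extension of $s'$ would yield an extension of $s$, and an earlier generator ending in $s'$ would end in $s$. Therefore
$$C_i=\{w_i[t{:}]:0\le t<|C_i|\}.$$
Every node $v$ of a chain, except the last one, has $\mathrm{next}(v)=v^-$ and $\mathrm{amb}(v)=1$. We call the successor of the last node the *target* of the chain.

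**Ordering the chains.** Map each chain to the chain containing its target. Every connected component of this map has exactly one cycle. Choose one chain on each cycle, and call it a *root*.

List the roots first, numbering nodes consecutively as their chains are listed. Then repeat the following step: among the unlisted chains whose target is already numbered, list one whose target has the least number. Every chain leads to a root, so every chain is eventually listed. A newly numbered node comes after all earlier ones, so the targets of the non-root chains appear in non-decreasing order.

**The code.** The code contains:

1. the number $r$ and the number of roots;
2. the size of each chain, in the listed order;
3. the ambiguity of the last node of each chain, in the listed order;
4. the successive differences, starting from $0$, of the targets of the non-root chains;
5. the successive differences, starting from $0$, of the sorted targets of the roots;
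6. the labels of the $N$ nodes, as one integer in base $c$.

Item 1 takes $O(\log n)$ bits, and Item 6 takes $\lceil N\log c\rceil$ bits. Items 2–5 consist of $3r$ non-negative integers. By Lemma 1(3), their sum is at most $(c+3)N$, so their mean is at most $cN/r$. An integer $k\ge0$ has a prefix-free encoding with at most $2\log(k+1)+1$ bits [Elias, 1975]. By concavity and $r\le N$, Items 2–5 take at most
$$3r\big(2\log(2cN/r)+1\big)\le6r\log(4cN/r)$$
bits. This proves (1).

**Recovering the automaton.** Items 1, 2, and 4 determine all transitions except those leaving the last nodes of the roots. In particular, they determine the component of each chain. The target of a root lies in the component of that root, and each component has one root. So Item 5 determines the remaining transitions. The decoder therefore knows $P(v)$ and $\mathrm{amb}(v)$ for every node $v$. It does not know the length of the tip $v$.

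For a word $y$, let $W(y)$ be the number of nodes $u$ such that $y$ is a prefix of $P(u)$. The decoder can compute $W$. If $y\in K$ is a prefix of $P(u)$, then $y$ is a prefix of $u$, because $u$ is a prefix of $P(u)$ and has no extension in $K$. The converse holds by Lemma 1(2). Hence $W(y)=\mathrm{wt}(y)$ for all $y\in K$.

**The decoded record.** For each node $v$, let $v^\circ$ be the shortest non-empty prefix $p$ of $P(v)$ such that
$$W(p)=1\quad\text{and}\quad W(p^-)\le\mathrm{amb}(v).$$
The tip $v$ satisfies both conditions, so $v^\circ$ exists and is a prefix of $v$.

For a chain $C_i$ with nodes $v_0,v_1,\dots$, let $w_i'$ be the prefix of $P(v_0)$ of length $\max_t(t+|v_t^\circ|)$. Since $t+|v_t^\circ|\le t+|v_t|=|w_i|$, the word $w_i'$ is a prefix of $w_i$. It also contains every $v_t^\circ$ as a factor. The decoder outputs the set $K'$ of all factors of $w_1',\dots,w_r'$. This proves (2), and shows $K'\subseteq K$. All steps take polynomial time.

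**The potential.** For a tip $v$ of $K$, let $v'$ be its longest prefix in $K'$. Then $v'$ extends $v^\circ$. Since $\mathrm{wt}(v^\circ)=1$, every word of $K$ that extends $v^\circ$ is a prefix of $v$. Hence the words $v'$ are distinct tips of $K'$. Conversely, a tip of $K'$ is a prefix of some tip $v$ of $K$, and so it equals $v'$.

Thus $v\mapsto v'$ is a bijection between the tips of the two records. A word of $K'$ is a prefix of $v$ exactly when it is a prefix of $v'$, so it has the same weight in both records. The ambiguity of $v'$ in $K'$ is therefore
$$\mathrm{wt}\big((v')^-\big)\le\mathrm{wt}\big((v^\circ)^-\big)\le\mathrm{amb}(v).$$
This proves (3). ∎

### Proof of Lemma 5

**The hash function.** If a winning word $\gamma_q$ does not have period $d$, then $\gamma_q[t]\ne\gamma_q[t+d]$ for some $t<n$. This is because every state on the orbit of $q$ occurs within its first $n$ positions. Hence the head of a winning word has length at most $n+L$. Its length is also more than $L$.

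A head without its last letter has a short period. So a head is determined by its first $L$ letters, the least such period, its length, and its last letter. As $c^L\le n$, this encodes heads injectively in a binary field whose elements have $O(\log n)$ bits. Let $h(s)$ be the first $\log\sqrt L$ bits of $\alpha s+\beta$, for independent uniform field elements $\alpha$ and $\beta$. The values of $h$ are uniform and pairwise independent.

**The offset.** Let $q$ be a state that is not simple. A word containing a factor with no short period has no short period. Hence, for each $i<L$, the head of $\gamma_q[i{:}]$ exists and ends within the certificate. So the certificate and $h$ determine the offset in polynomial time.

**The number of anchors.** The $L$ heads just considered are distinct. Indeed, suppose that those at positions $i<j$ both equal $s$, and let $d=j-i<L$. Whenever $t+d<|s|$, we have
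$$s[t+d]=\gamma_q[i+t+d]=\gamma_q[j+t]=s[t].$$
So $s$ has a short period, a contradiction.

The number of these heads that hash to $0$ has mean $\sqrt L$ and variance at most $\sqrt L$. By Chebyshev's inequality, it is zero with probability at most $1/\sqrt L$.

Every anchor is either a state whose own head hashes to $0$, or a non-simple state none of whose $L$ heads hashes to $0$. The expected number of anchors is thus at most $2n/\sqrt L=R/2$. Markov's inequality concludes the proof. ∎

### Proof of Theorem 1

**Length of a trial.** A guess is generated by a labelled graph with out-degree one and at most $2n$ nodes. Together with $(Q,\ell,g)$, this gives such a graph with at most $3n$ nodes. Partition its nodes by the first $t$ letters they generate. As $t$ grows, the partition is refined strictly until it stabilises for good, cf. [Moore, 1956]. So two different generated words differ within $3n$ letters, and every finite trial lasts at most $3n$ rounds.

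**Memory and time.** Besides the code, the learner keeps $h$, the index of the trial, the index of the guess, its current node in the graph of the guess, and a round counter that stops at $3n$. These take $O(\log n)$ bits.

All records are sound, since the algorithm adds only prefixes of winning words and Lemma 4 returns a subset. By Line 10, every encoded record has $r\le R\le n$ generators. The function $r\log(4cn/r)$ is increasing for $r\le n$. By Lemmas 1(1) and 4(1), the code has at most
$$n\log c+\frac{24n}{\sqrt L}\log\big(c\sqrt L\big)+O(\log n)$$
bits. Every record has at most $n$ generators, each of length at most $3n$. So a round takes polynomial time, even though the code is decoded afresh in every round.

**The potential does not decrease.** Condition on the play before an epoch, and on a function $h$ giving at most $R$ anchors. During the epoch, every generator is a prefix of the winning word of an anchor. Indeed, the word added in Line 9 has this property, every generator of $K^+$ is that word or a generator of $K$, and Lemma 4(2) preserves the property.

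Distinct generators are not prefixes of the same word. So there are at most $R$ of them, and the test in Line 10 always passes. By Lemmas 2 and 4(3), the potential never decreases during the epoch.

**Some guess is useful.** Call a trial *useful* if it never ends or it increases the potential by at least one. Consider a trial that starts in state $q$ with record $K$. We show that some guess makes it useful.

If $q$ is simple, then $\gamma_q=xy^\omega$ with $|x|=L-1$ and $|y|\le L$. This is a guess, and it never fails.

Suppose that $q$ is not simple. Let $z_0$ be its certificate and $o$ its offset. The head of $\gamma_q[L-1{:}]$, without its last letter, has a short period $d$, and the last letter breaks that period. So the guess
$$\gamma_q[0{:}L-1]\,\big(\gamma_q[L-1{:}L-1+d]\big)^\omega$$
yields $z=z_0$ in Line 7. If $K$ has no tips, this guess creates one, and the trial is useful by Lemmas 2 and 4(3).

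If $K$ has a tip, let $v$ be given by Lemma 3 for the winning word $\gamma_q[o{:}]$. The guess $\gamma_q[0{:}o]\,P(v)$ either never fails, or yields a word $z_1$ with
$$\Psi(K+z_1[o{:}])\ge\Psi(K)+1.$$
In the latter case, $z_0$ and $z_1$ are both prefixes of $\gamma_q$. Take whichever of the two guesses yields the longer one, and call that word $z$. It extends the certificate, so the test in Line 8 passes. Moreover, $K+z[o{:}]$ contains $K+z_1[o{:}]$. The trial is useful by Lemmas 2 and 4(3).

**Counting trials.** The state at the start of a trial is fixed before the guess is drawn. So each trial is useful with conditional probability at least $1/B$. Let $\tau\le M$ be the number of trials started in the epoch. At most $An+1$ of them are useful, since $0\le\Psi\le An$. Hence
$$\mathbb E[\tau]\le B(An+1)\le M/2.$$
The epoch ends only if $\tau=M$, which has probability at most $1/2$.

Together with Lemma 5, this shows that every epoch reaches an endless trial with probability at least $1/4$, whatever happened before it. The expected number of epochs is at most $4$, and each has at most $M$ mistakes. Each finite trial has exactly one mistake and at most $3n$ rounds, which gives the bound on the round of the last mistake. ∎

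### Proof of Theorem 2

Choose a constant $L$ such that Algorithm 1 has at most $(1+\epsilon/2)\,n\log c$ bits for all large $n$. Then $M=O(n^2\log n)$.

There are at most $n|I|^nn^{n|J|}$ automata on $n$ states for Player 1, and smaller automata can be padded to $n$ states. Choose $E=\Theta(n\log n)$ such that $(3/4)^E$ is less than the reciprocal of this number.

Draw in advance a hash function for each of $E$ epochs. Also draw a uniform number in $[0,1)$ for each of their trials, to select the guess from the current list. For each outcome, Algorithm 1 with an epoch counter is a deterministic automaton. We let it play a fixed action if all $E$ epochs end. The counter adds $O(\log n)$ bits, so the automaton has at most $m_n$ states for all large $n$.

Against a fixed automaton of Player 1, the first $E$ epochs have the same distribution as in Theorem 1. So the expected number of mistakes in $T$ rounds is at most $4M+T(3/4)^E$. Writing $\Delta=\max\phi-\min\phi$, we obtain
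$$S\le V_T(n,m_n)\le S+\Delta\big(4M/T+(3/4)^E\big).$$
This proves (1).

By a union bound and the choice of $E$, some outcome of the draw reaches an endless trial against every $n$-state automaton. The corresponding automaton makes at most $EM=O(n^3\log^2n)$ mistakes. This proves (2). ∎

### Proof of Theorem 3

Let $H$ be the binary entropy function. Choose $\beta\in(0,1/2)$ with $H(\beta)+\beta\log c\le(\epsilon/2)\log c$. Let the opponent repeat a uniformly random word $Z\in\Sigma^n$, and consider one repetition.

For a memory value $s$, let $p_s(Z)$ be the probability that the learner, started from $s$, makes at most $\beta n$ mistakes on $Z$. For fixed $s$ and uniform $Z$, the rounds are correct independently with probability $1/c$. Hence
$$\mathbb E[p_s(Z)]\le c^{-n}\,2^{H(\beta)n}\,c^{\beta n}\le c^{-(1-\epsilon/2)n}.$$

The actual memory value at the start of the repetition may depend on $Z$. Still, the probability of at most $\beta n$ mistakes is at most $\sum_s\mathbb E[p_s(Z)]\le c^{-\epsilon n/2}$, which is at most $1/2$ for large $n$. The expected number of mistakes in $T$ rounds is thus at least $\lfloor T/n\rfloor\beta n/2\ge\beta T/4$. Some value of $Z$ attains this bound. ∎

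### Proof of Theorem 4

Let $n_0=c^k$ be the largest power of $c$ not exceeding $n$. A *de Bruijn cycle* is a cyclic word of length $n_0$ in which each word of length $k$ occurs exactly once. Up to rotation, there are $(c!)^{n_0/c}/n_0$ of them [van Aardenne-Ehrenfest and de Bruijn, 1951]. This number is at least $2^{n_0/2}/n_0$.

Draw a uniform de Bruijn cycle $Z$. The states are its positions, and $g$ moves one position forward. Split the play into trials, each ending at a mistake. Let $U_1,U_2,\dots$ be independent uniform words of length $k$, and let trial $j$ start at the position where $U_j$ occurs. This is a randomly restarting opponent.

Let $w_j$ be the infinite word that the learner would play in trial $j$ if it made no mistake. It is determined by the learner's coins and by the outcomes of the earlier trials. Call the trial a *hit* if $w_j$ starts with $U_j$. Each trial is a hit with conditional probability $1/n_0$. Call a hit *revealing* if its first $n_0$ rounds are correct. In that case $w_j$ determines $Z$.

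Fix the learner's coins and all the words $U_j$. The outcome of a trial that is not a hit is determined by $w_j$ and $U_j$. A hit that is not revealing has at most $cn_0$ outcomes, given by the position of the mistake and the correct letter. The outcomes of the earlier hits therefore determine the word played at the next hit. So the number of cycles for which one of the first $s$ hits is revealing is at most
$$\sum_{i<s}(cn_0)^i\le(cn_0)^s.$$

Take $s=\lfloor n_0/(4\log(cn_0))\rfloor$. Since $Z$ is independent of the coins and of the words $U_j$, one of the first $s$ hits is revealing with probability at most $n_02^{-n_0/4}$. This is at most $1/4$ for large $n$.

The first $\lfloor sn_0/4\rfloor$ trials contain at most $s/4$ hits in expectation, so they contain more than $s$ hits with probability at most $1/4$. Hence, with probability at least $1/2$, none of these trials is revealing and all of them end in a mistake. The expected number of mistakes is $\Omega(sn_0)=\Omega(n^2/\log n)$. Some choice of $Z$ and of the initial state attains this bound. ∎
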